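# Parameter recovery in contamination and finite mixtures: the exact minimax constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk, in the Wasserstein distance $W_1$, for estimating a mixture with $k$ unknown components, with or without an additional known component. Put $p=2k$ in the first case and $p=2k-1$ in the second. For smooth, strongly identifiable families with a parameter of any dimension, the risk is equivalent to $\kappa_p(nI_p)^{-1/(2p)}$. The constant $\kappa_p$ is universal: it is the value of a decision problem with one Gaussian observation. The number $I_p$ is a Fisher information of order $p$, taken along a least favourable curve in the parameter space. We also prove a local asymptotic minimax theorem at the points where the model is overfitted, and show that a single estimator attains all these bounds.

**AMS subject classifications:** Primary 62F12, 62C20; secondary 62G05.

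**Keywords:** asymptotic efficiency, contamination model, finite mixture, higher-order Fisher information, Wasserstein distance.

## 1. Introduction

In a regular parametric model, the theorem of Hájek and Le Cam [7, 13] identifies the smallest possible constant in front of $n^{-1/2}$. It tells us which estimators are efficient, and how many more observations one model needs than another. Finite mixtures
$$f_G=\int\phi_\mu\,dG(\mu),\qquad G=\sum_j\lambda_j\delta_{\mu_j},$$
escape this theory. Their maximal risk occurs where components merge and the Fisher information degenerates.

The rates of convergence for $G$ are now well understood. Their study began with Chen [2], and was recast in Wasserstein distances in [16, 9]. Heinrich and Kahn [8] proved that the local minimax rate for $k$ components, around a measure with $k_0$ atoms, is $n^{-1/(4(k-k_0)+2)}$. Moment and minimum distance estimators that reach the optimal rates, including in several dimensions, are given in [20, 5, 19]. Recent work treats equal weights [10] and the effect of separation [14, 15]. All these bounds hold up to multiplicative factors. A limit law for the Wasserstein error at a fixed true measure is obtained in [12], but the pointwise rate is faster than the minimax rate. To our knowledge, the efficiency bound has not been identified, even for two Gaussian components with unknown weights.

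Our starting point is the study by Gadat, Kahn, Marteau and Maugis-Rabusseau [6] of the contamination model $(1-\lambda)\phi+\lambda\phi(\cdot-\mu)$. Their $\mathbb L^2$ estimator recovers $G$ at the rate $n^{-1/4}$, up to a logarithm. They observe that the exponents $1/4$ for this model and $1/6$ for two free components reflect the numbers of parameters, two and three. Their lower bounds for small $\mu$ involve $\int(\phi'')^2/\phi$, a second-order analogue of the Fisher information. This suggests that a mixture model with $p$ parameters is governed by an information of order $p$.

We prove that this is so. Consider $k$ unknown components, and set $p=2k$ if a known component is also present and $p=2k-1$ otherwise. For a location family on $\mathbb R^d$, our result reads
$$\inf_{\hat G}\sup_G\ \mathbb E_GW_1(\hat G,G)\ \sim\ \kappa_p\,(nI_p)^{-1/(2p)},\tag{1.1}$$
where $\kappa_p$ depends only on $p$ and
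$$I_p=\inf_{a,\gamma}\int\frac1{\phi(x)}\left(\frac1{p!}\,\frac{d^p}{dt^p}\Big[a(t)\,\phi(x-\gamma(t))\Big]_{t=0}\right)^2dx.\tag{1.2}$$
The infimum is over smooth functions $a$ with $a(0)=1$ and smooth curves $\gamma$ with $\gamma(0)=0$ and $\|\gamma'(0)\|=1$. The model of [6] is the case $p=2$. Theorem 4.2 proves (1.1) for general smooth families, and also gives the exact constant in the local problem of [8]. As an application, for univariate Gaussian $\phi$, the minimizer of the $\mathbb L^2$ contrast needs asymptotically at least $84\%$ more observations than an efficient estimator.

The lower bound refines the locally asymptotically normal, moment-matching families of [8]. The main work is to show that nothing is harder. We prove a rigidity property: if two mixtures are statistically close while their mixing measures are as far apart as the rate allows, then the merging atoms of both lie on one smooth curve. The remaining nuisance directions form a linear space, so one linear statistic can remove them all. Thus the principle of a hardest one-dimensional submodel, due to Stein [18] and developed by Donoho and Liu [4], has an exact counterpart in this singular problem.

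Section 2 describes the models. Section 3 defines the two constants and states the upper bounds, and Section 4 gives the lower bounds and the main theorem. Examples are discussed in Section 5. The upper bounds are proved in Section 6. Appendix A contains technical results, Appendix B the rigidity property and Appendix C the proof of the lower bound.

**Notation.** We write $u_n\sim v_n$ when $u_n/v_n\to1$, and $[t^r]F=F^{(r)}(0)/r!$. The set $\mathcal P(\mathbb R^d)$ of probability measures with a finite first moment carries the distance $W_1$ associated with the Euclidean norm. For a signed measure, $\nu(h)=\int h\,d\nu$, and on the line $m_j(\nu)=\int y^jd\nu$. If $\Lambda$ is a linear functional acting on functions of $\mu$, then $\Lambda\phi$ is the function $x\mapsto\Lambda(\mu\mapsto\phi_\mu(x))$. The variable $Z$ is standard Gaussian, with density $\varphi$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

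## 2. A preliminary result on rates

### 2.1. Statistical setting

Let $\Theta\subset\mathbb R^d$ be compact and convex, with non-empty interior. Let $(\phi_\mu)$ be probability densities with respect to a $\sigma$-finite Borel measure on a Euclidean space, indexed by an open neighbourhood of $\Theta$. We observe $X_1,\dots,X_n$, i.i.d. with density $f_G$, where $G$ belongs to one of two sets $\mathcal G$ of probability measures on $\Theta$.

* **Standard model.** $G$ has at most $k\ge2$ atoms, all of which are called *free*. We set $p=2k-1$.
* **Contamination model.** The origin is interior to $\Theta$, and $G$ has at most $k\ge1$ atoms other than $0$. These are called *free*. We set $p=2k$.

In both cases $\mathcal G$ is compact, and the difference of two of its elements is carried by at most $p+1$ points. For $\mathcal A\subset\mathcal G$, define
$$R_n(\mathcal A)=\inf_{\hat G}\sup_{G\in\mathcal A}\mathbb E_GW_1(\hat G,G),$$
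where $\hat G$ ranges over all estimators with values in $\mathcal P(\mathbb R^d)$.

Let $G_0\in\mathcal G$ have $k_0$ free atoms. Its *order* is
$$r(G_0)=\begin{cases}2(k-k_0)+1&\text{if }k_0\ge1,\\ 2k&\text{if }k_0=0.\end{cases}$$
Its *critical atoms* are its free atoms in the first case, and the point $0$ in the second. We have $r(G_0)\le p$. Equality holds exactly at the Dirac masses in the standard model, and at $\delta_0$ in the contamination model.

We call $G_0$ *singular* if $k_0<k$, so that $r(G_0)\geq 2$. In the contamination model we also require $G_0(\{0\})>0$. We write $\mathcal U_\rho(G_0)=\{G\in\mathcal G:W_1(G,G_0)\le\rho\}$.

### 2.2. Baseline assumptions

Two assumptions are in force throughout. Derivatives are taken with respect to $\mu$.

**Assumption $(\mathbf H_{\mathcal S})$.** *For every $x$, the map $\mu\mapsto\phi_\mu(x)$ is positive and $\mathcal C^\infty$. For every multi-index $\alpha$, every parameter value has a neighbourhood $N$ such that*
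$$\int\frac{\sup_{\mu\in N}|\partial^\alpha\phi_\mu|^2}{\inf_{\mu\in N}\phi_\mu}<\infty.$$

**Assumption $(\mathbf H_{\mathcal I})$.** *The functions $\partial^\alpha\phi_\mu$, for $\alpha\in\mathbb N^d$ and $\mu\in\Theta$, are linearly independent in $\mathbb L^1$.*

By the Cauchy–Schwarz inequality, $(\mathbf H_{\mathcal S})$ makes $\sup_N|\partial^\alpha\phi_\mu|$ integrable. Hence $\mu\mapsto\int\psi\phi_\mu$ is smooth for bounded $\psi$, and may be differentiated under the integral sign.

**Remark 2.1.** For a location family, $(\mathbf H_{\mathcal I})$ follows from $(\mathbf H_{\mathcal S})$. Indeed, the Fourier transform turns a linear relation into an exponential polynomial that vanishes near the origin. The Gaussian, Cauchy, logistic and skew Gaussian location families satisfy both assumptions. So do one-parameter natural exponential families with infinite support, in the interior of their domain.

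### 2.3. A pilot estimator

We measure statistical proximity by moments:
$$\Delta(\nu)=\max_{|\alpha|\le p}\Big|\int\mu^\alpha d\nu(\mu)\Big|,\qquad\mathcal B(G,s)=\{G'\in\mathcal G:\Delta(G'-G)\le s\}.$$

**Proposition 2.1.**

*(i) There is an estimator $\check G_n$, taking finitely many values in $\mathcal G$, such that $\sup_{G\in\mathcal G}\mathbb E_G\Delta(\check G_n-G)^2\le C/n$.*

*(ii) Every $G_0\in\mathcal G$ has a neighbourhood $\mathcal U$ such that, with $r=r(G_0)$,*
$$W_1(G,G')^r\le C\,\Delta(G-G')\qquad\text{for all }G\in\mathcal U,\ G'\in\mathcal G.\tag{2.1}$$
*By compactness, (2.1) also holds with $\mathcal U=\mathcal G$ and $r=p$.*

This yields the rate $n^{-1/(2r)}$ and is known in substance [8, 20, 5, 19]. Proofs are included in Appendices A and B.

## 3. Efficient estimation of the mixing distribution

### 3.1. The information of order $r$

Let $G_0$ be singular of order $r$, and let $z$ be a critical atom, of weight $w_z$. For a real function $a$ and a curve $\gamma$, both smooth near $0$, put
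$$\Lambda_{a,\gamma}h=[t^r]\big(a(t)\,h(\gamma(t))\big).$$
Let $\mathcal N$ be the linear span of the evaluations at the other atoms of $G_0$ and of the first derivatives at its other free atoms. Define
$$\mathcal L(G_0,z)=\{\Lambda_{a,\gamma}:a(0)=1,\ \gamma(0)=z,\ \|\gamma'(0)\|=1\}+\mathcal N,$$
$$I(G_0,z)=\inf_{\Lambda\in\mathcal L(G_0,z)}\int\frac{(\Lambda\phi)^2}{f_{G_0}}.\tag{3.1}$$

We have $0<I(G_0,z)<\infty$. Indeed, the integral is a positive definite quadratic form on the finite-dimensional space spanned by the derivatives of order at most $r$ at the atoms of $G_0$. Moreover, the part of order $r$ of each $\Lambda\in\mathcal L(G_0,z)$ is $\partial_u^r/r!$ at $z$, for a unit vector $u$, so $\Lambda$ stays away from zero.

When $\delta_\mu$ has order $p$, we write $I_p(\mu)=I(\delta_\mu,\mu)$. We set
$$I_p=\inf_{\mu\in\Theta}I_p(\mu)\quad\text{(standard model)},\qquad I_p=I_p(0)\quad\text{(contamination model)}.$$
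The quadratic form above is continuous in $\mu$ by dominated convergence. Hence $I_p>0$ and, in the standard model, $\mu\mapsto I_p(\mu)$ is upper semicontinuous. For location families we recover (1.2).

### 3.2. The universal constant

Let $r\ge2$ and $\ell=\lfloor r/2\rfloor+1$. Let $\mathcal H_r$ be the set of probability measures on $\mathbb R$ carried by $\ell$ points, one of which must be $0$ when $r$ is even. A *fibre* is the set of all elements of $\mathcal H_r$ with given moments $m_1,\dots,m_{r-1}$. The difference of two elements of $\mathcal H_r$ has at most $r+1$ atoms, so $m_r$ is injective on each fibre. For instance, the fibres of $\mathcal H_2$ other than $\{\delta_0\}$ are indexed by $b\ne0$ and consist of the measures
$$H_{b,\theta}=\Big(1-\frac{b^2}\theta\Big)\delta_0+\frac{b^2}\theta\,\delta_{\theta/b},\qquad\theta\ge b^2.\tag{3.2}$$

In the limit problem, the fibre is known and $m_r$ is observed once, with Gaussian noise. For a finite subset $\mathcal F$ of a fibre, let
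$$\mathcal R_\sigma(\mathcal F)=\inf_{T:\mathbb R\to\mathcal P(\mathbb R)}\ \max_{H\in\mathcal F}\ \mathbb E\,W_1\big(T(m_r(H)+\sigma Z),H\big),\qquad\kappa_r=\sup_{\mathcal F}\mathcal R_1(\mathcal F).$$
The rules $T$ are measurable, and the supremum is over all finite subsets of all fibres. Dilating the line shows that
$$\sup_{\mathcal F}\mathcal R_\sigma(\mathcal F)=\sigma^{1/r}\kappa_r.\tag{3.3}$$

**Proposition 3.1.** *We have $0<\kappa_r<\infty$. Let $\mathcal F=\{H_1,\dots,H_L\}$, with distribution functions $F_i$ and moments $\theta_i=m_r(H_i)$. Then*
$$\mathcal R_1(\mathcal F)=\max_\pi\int\Gamma\big((\pi_i\varphi(y-\theta_i))_i\big)\,dy,\qquad\Gamma(\beta)=\int\min_{c\in\mathbb R}\sum_i\beta_i|c-F_i(t)|\,dt,\tag{3.4}$$
*where $\pi$ ranges over probability vectors.*

### 3.3. Upper bounds

For $G_0$ singular of order $r$, define
$$K(G_0)=\kappa_r\,\max_{z\text{ critical}}\ w_z^{1-1/r}\,I(G_0,z)^{-1/(2r)}.$$

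Our estimator has two stages, following a classical device of Le Cam [13]. It depends on an integer $n_1<n$ and a radius $s>0$.

1. Compute the pilot $\check G$ from the first $n_1$ observations.
2. Apply to the other observations an estimator whose maximal risk on $\mathcal B(\check G,s)$ is within $1/n$ of the minimax risk on this set. If the result is at distance more than $2\sup_{G'\in\mathcal B(\check G,s)}W_1(G',\check G)$ from $\check G$, replace it by $\check G$.

By the triangle inequality, the replacement does not increase the loss at any point of $\mathcal B(\check G,s)$. We denote by $\hat G_n$ the estimator obtained with $n_1=\lceil n/\log n\rceil$ and $s=\log n/\sqrt n$. It depends on neither $G_0$ nor $k_0$.

**Theorem 3.1.** *For every singular $G_0$, of order $r$,*
$$\lim_{\rho\to0}\limsup_{n\to\infty}\ n^{1/(2r)}\sup_{G\in\mathcal U_\rho(G_0)}\mathbb E_GW_1(\hat G_n,G)\le K(G_0).$$
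*Moreover,*
$$\limsup_{n\to\infty}\ (nI_p)^{1/(2p)}\sup_{G\in\mathcal G}\mathbb E_GW_1(\hat G_n,G)\le\kappa_p.$$

The proof is given in Section 6.

## 4. Lower bounds and exact asymptotics

The next result, proved in Appendix C, shows that these constants cannot be improved.

**Theorem 4.1.** *Let $G_0$ be singular of order $r$, with atoms interior to $\Theta$. For every $\rho>0$,*
$$\liminf_{n\to\infty}\ n^{1/(2r)}R_n(\mathcal U_\rho(G_0))\ge K(G_0).$$

Our main result follows.

**Theorem 4.2.** *Assume $(\mathbf H_{\mathcal S})$ and $(\mathbf H_{\mathcal I})$. In both models, and in every dimension,*
$$R_n(\mathcal G)\sim\kappa_p\,(nI_p)^{-1/(2p)}.$$
*At every singular $G_0$ of order $r$ whose atoms are interior to $\Theta$,*
$$\lim_{\rho\to0}\liminf_{n\to\infty}n^{1/(2r)}R_n(\mathcal U_\rho(G_0))=\lim_{\rho\to0}\limsup_{n\to\infty}n^{1/(2r)}R_n(\mathcal U_\rho(G_0))=K(G_0).$$
*The estimator $\hat G_n$ attains all these limits simultaneously.*

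*Proof.* Combine Theorems 3.1 and 4.1. For the global lower bound, take $G_0=\delta_0$ in the contamination model, and $G_0=\delta_\mu$ with $\mu$ interior in the standard model. By upper semicontinuity, $I_p(\mu)$ has the same infimum over $\Theta$ as over its interior. $\square$

## 5. Discussion

### 5.1. Examples

**Scalar parameters.** When $d=1$, the set $\mathcal L(\delta_\mu,\mu)$ consists of the functionals $(\pm\partial)^p/p!$ plus arbitrary terms of lower order. Therefore
$$I_p(\mu)=\frac{\det J_p}{\det J_{p-1}},\qquad J_p=\left(\int\frac{\partial^i\phi_\mu\,\partial^j\phi_\mu}{i!\,j!\,\phi_\mu}\right)_{1\le i,j\le p}.$$
Up to the factorials, $J_p$ is Bhattacharyya's matrix [1]. Orthogonalized higher-order scores also appear in the likelihood theory of [17], for information matrices of corank one. For the Poisson family with mean $\mu$, we get $I_p(\mu)=1/(p!\,\mu^p)$.

**Gaussian mixtures.** Let $\phi_\mu$ be the density of $\mathcal N(\mu,\Sigma)$, and let $\sigma^2$ be the largest eigenvalue of $\Sigma$. Since $\int\phi_{\mu+s}\phi_{\mu+t}/\phi_\mu=\exp(s^\top\Sigma^{-1}t)$, derivatives of different orders are orthogonal in $\mathbb L^2(1/\phi_\mu)$. Hence $I_p=\sigma^{-2p}/p!$, and for $k$ free components
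$$R_n(\mathcal G)\sim\kappa_{2k-1}\,\sigma\left(\frac{(2k-1)!}{n}\right)^{1/(4k-2)}.$$
For fixed $d$, the equivalent depends on neither $d$ nor $\Theta$.

**Two-component contamination.** In the model of [6],
$$I_2=\min_{\|u\|=1,\ v\in\mathbb R^d}\int\frac{(\frac12\partial_u^2\phi+\partial_v\phi)^2}\phi.$$
For $d=1$ and even $\phi$, this is a quarter of the constant $\mathcal I_\phi$ of [6]. It equals $1/2$ for the standard Gaussian density and $1/4$ for the Cauchy density. The Cauchy model thus needs asymptotically twice as many observations for the same risk.

**Curves are needed.** Take the densities of $\mathcal N((\mu_1,2\mu_2+\mu_1^2),\mathrm{Id})$ at $\mu=0$. The part of order $p$ contributes $(u_1^2+4u_2^2)^p/p!$, and the parabola $\gamma(t)=(t,-t^2/2)$ achieves $I_p(0)=1/p!$. Along a straight line with direction near $(\pm1,0)$, a part of order $p-1$ remains, whatever the choice of $a$. The infimum over straight lines is therefore strictly larger.

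### 5.2. The price of the $\mathbb L^2$ strategy

**Proposition 5.1.** *Consider the contamination model with $k=d=1$ and $\phi_\mu=\varphi(\cdot-\mu)$. Let $\tilde G_n$ minimize over $\mathcal G$ the contrast $\|f_G\|_2^2-\frac2n\sum_if_G(X_i)$ of [6]. Then*
$$\liminf_{n\to\infty}\ n^{1/4}\sup_{G\in\mathcal G}\mathbb E_GW_1(\tilde G_n,G)\ge\kappa_2\,\sigma_0^{1/2},\qquad\sigma_0^2=\frac{256}9\Big(\frac1{3\sqrt3}-\frac1{16}\Big)>3.69.$$

The efficient value of $\sigma_0^2$ is $1/I_2=2$, which gives the figure announced in the introduction. The proof is in Appendix A.

### 5.3. Scope of the results

The constant $\kappa_r$ is characterized by (3.4), but we have no closed form for it. The estimator $\hat G_n$ may have more than $k$ free atoms, and we make no claim about its computational cost. Our assumptions exclude non-smooth densities such as the Laplace density. They also exclude Gaussian location-scale families, for which $(\mathbf H_{\mathcal I})$ fails and the rates are different [3, 15].

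## 6. Proofs of the upper bounds

### 6.1. The risk on a root-$n$ ball

In this section and in Appendix B, $\varepsilon=\varepsilon_n=n^{-1/(2r)}$. Sequences may be indexed by any infinite set of integers. Functionals are said to converge when they converge on every smooth function. The following description of a root-$n$ ball is proved in Appendix B.

**Proposition 6.1.** *Let $G_0$ be singular of order $r$, let $G_n\to G_0$, and let $\mathcal B_n=\mathcal B(G_n,A/\sqrt n)$ with $A$ fixed. Suppose that some $G_n'\in\mathcal B_n$ satisfy $W_1(G'_n,G_n)\ge c\varepsilon$. After extraction of a subsequence, there exist*

* *a critical atom $z$, of weight $w$, and a measure $H\in\mathcal H_r$;*
* *a functional $\Lambda_\star$ and a linear space $V$ with $\Lambda_\star+V\subset\mathcal L(G_0,z)$;*
* *maps $\iota_n:\mathcal P(\mathbb R)\to\mathcal P(\mathbb R^d)$ that are $(w+o(1))\varepsilon$-Lipschitz, and a constant $C$,*

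*with the following property. Every sequence $G_n''\in\mathcal B_n$ has a subsequence along which*
$$W_1(G_n'',\iota_n(H''))=o(\varepsilon),\tag{6.1}$$
$$\sqrt n\,(G_n''-G_n)\ \text{ converges to an element of }\ w\big(m_r(H'')-m_r(H)\big)\Lambda_\star+V,\tag{6.2}$$
*for some $H''$ in the fibre of $H$ with $|m_r(H'')-m_r(H)|\le C$.*

**Proposition 6.2.** *If $G_0$ is singular of order $r$, $G_n\to G_0$ and $A$ is fixed, then*
$$\limsup_{n\to\infty}\ \varepsilon^{-1}R_n(\mathcal B(G_n,A/\sqrt n))\le K(G_0).$$

*Proof.* Pass to a subsequence that attains the upper limit. If the $W_1$-radius of $\mathcal B_n$ is $o(\varepsilon)$, the constant estimator $G_n$ suffices. Otherwise, Proposition 6.1 applies along a further subsequence. Write $I=I(G_0,z)$ and fix $\eta>0$.

*The statistic.* In $\mathbb L^2(f_{G_0})$, the distance from $\Lambda_\star\phi/f_{G_0}$ to the finite-dimensional space $\{\Lambda\phi/f_{G_0}:\Lambda\in V\}$ is at least $\sqrt I$. Orthogonal projection therefore gives a function $\psi$ with $\int\psi^2f_{G_0}\le1/I$ and
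$$\int\psi\,\Lambda_\star\phi=1,\qquad\int\psi\,\Lambda\phi=0\quad(\Lambda\in V).\tag{6.3}$$
Bounded functions form a dense subspace, and (6.3) amounts to finitely many continuous linear constraints. We may thus take $\psi$ bounded, with (6.3) and $\int\psi^2f_{G_0}<1/I+\eta$. Put
$$Y_n=m_r(H)+\frac{\sqrt n}{w}\Big(\frac1n\sum_{i=1}^n\psi(X_i)-\int\psi f_{G_n}\Big),$$
and let $\sigma^2=w^{-2}\operatorname{Var}_{G_0}\psi$ and $\bar\sigma^2=w^{-2}(1/I+\eta)>\sigma^2$.

Apply (6.2) to the smooth function $\mu\mapsto\int\psi\phi_\mu$, and use the central limit theorem for bounded triangular arrays. Along any sequence $G''_n$ satisfying (6.2),
$$Y_n\ \Longrightarrow\ m_r(H'')+\sigma Z\qquad\text{under }G_n''.\tag{6.4}$$

*The decision rule.* Let $\mathcal K$ be the set of $H''$ in the fibre of $H$ with $|m_r(H'')-m_r(H)|\le C$. Second moments are bounded on $\mathcal K$. Hence $\mathcal K$ is totally bounded for the distance $W_1(H_1,H_2)+|m_r(H_1)-m_r(H_2)|$.

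Let $D=\sup_{\mathcal K}W_1(\cdot,H)$. Replacing by $H$ any decision at distance more than $2D$ from $H$ does not increase the loss on $\mathcal K$. For rules truncated in this way, the loss is at most $3D$. Their risks at noise level $\bar\sigma$ are therefore Lipschitz on $\mathcal K$, with a common constant. Applying (3.3) to a fine finite net of $\mathcal K$, we obtain a bounded rule $T_0$ whose risk at level $\bar\sigma$ is at most $\bar\sigma^{1/r}\kappa_r+\eta$ on all of $\mathcal K$.

Define the mixture $T(y)=\int T_0(y+t\sqrt{\bar\sigma^2-\sigma^2})\,\varphi(t)\,dt$. This rule is bounded and continuous. By convexity of $W_1$, its risk at level $\sigma$ is also at most $\bar\sigma^{1/r}\kappa_r+\eta$ on $\mathcal K$.

*Synthesis.* Use the estimator $\iota_n(T(Y_n))$. Choose $G_n''\in\mathcal B_n$ along which the upper limit of its normalized maximal risk is attained, and extract a subsequence satisfying (6.1) and (6.2). By (6.1),
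$$\varepsilon^{-1}W_1\big(\iota_n(T(Y_n)),G_n''\big)\le(w+o(1))\,W_1(T(Y_n),H'')+o(1).$$
By (6.4), the expectation of the right-hand side has a limit, which is at most $w(\bar\sigma^{1/r}\kappa_r+\eta)$. Letting $\eta\to0$ gives the bound $\kappa_rw^{1-1/r}I^{-1/(2r)}\le K(G_0)$. $\square$

### 6.2. Proof of Theorem 3.1

Let $\mathcal U$ and $r$ satisfy (2.1), and let $G\in\mathcal U$. Let $\hat G$ be the two-stage estimator with arbitrary $n_1$ and $s$, and put $\xi=\Delta(\check G-G)$.

If $\xi\le s$, then $G\in\mathcal B(\check G,s)\subset\mathcal B(G,2s)$. If $\xi>s$, then by (2.1) every element of $\mathcal B(\check G,s)$ is within $C\xi^{1/r}$ of $G$, and so is $\hat G$. The two stages are independent, and $\mathbb E[\xi^{1/r}\mathbf 1_{\xi>s}]\le s^{1/r-2}\,\mathbb E\xi^2$. Hence
$$\mathbb E_GW_1(\hat G,G)\le R_{n-n_1}(\mathcal B(G,2s))+\frac1n+\frac{C\,s^{1/r}}{n_1s^2}.\tag{6.5}$$

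*Local bound.* Proposition 6.2 and a diagonal argument give, for every $A$,
$$\lim_{\rho\to0}\limsup_{n\to\infty}\sup_{G\in\mathcal U_\rho(G_0)}\varepsilon^{-1}R_n(\mathcal B(G,A/\sqrt n))\le K(G_0).$$
Using (6.5) with $n_1=\lceil\eta n\rceil$ and $s=A/\sqrt n$, we get
$$\lim_{\rho\to0}\limsup_{n\to\infty}\varepsilon^{-1}R_n(\mathcal U_\rho(G_0))\le(1-\eta)^{-1/(2r)}K(G_0)+CA^{1/r-2}/\eta.$$
Letting $A\to\infty$ and then $\eta\to0$ bounds the left-hand side by $K(G_0)$.

Now take the values of $n_1$ and $s$ that define $\hat G_n$. The last term of (6.5) is $O(\varepsilon(\log n)^{1/r-1})=o(\varepsilon)$. For large $n$, we have $\mathcal B(G,2s)\subset\mathcal U_{2\rho}(G_0)$ for all $G\in\mathcal U_\rho(G_0)$. The maximal risk of $\hat G_n$ on $\mathcal U_\rho(G_0)$ is thus at most $R_{n-n_1}(\mathcal U_{2\rho}(G_0))+o(\varepsilon)$. Since $n_1=o(n)$, the first claim follows.

*Global bound.* Take $r=p$ and $\mathcal U=\mathcal G$. Any sequence $G_n$ has a subsequence converging to some $G_0$. If $r(G_0)<p$, the $W_1$-radius of $\mathcal B(G_n,A/\sqrt n)$ is $o(\varepsilon)$ by (2.1). If $r(G_0)=p$, then $G_0$ is singular and $K(G_0)\le\kappa_pI_p^{-1/(2p)}$. Therefore
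$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal G}\ \varepsilon^{-1}R_n(\mathcal B(G,A/\sqrt n))\le\kappa_pI_p^{-1/(2p)}.$$
The same two applications of (6.5) complete the proof. $\square$

## Appendix A. Technical results

### A.1. Moments and smooth test functions

The first lemma rests on a form of Kergin interpolation [11].

**Lemma A.1.** *If a signed measure $\nu$ is carried by $p+1$ points of $\Theta$, then $|\nu(h)|\le C\|h\|_{\mathcal C^p(\Theta)}\Delta(\nu)$ for every smooth $h$. Any sequence of such measures with bounded $\Delta$ has a subsequence converging to a finite linear combination of functionals $h\mapsto\partial^\alpha h(\mu)$ with $\mu\in\Theta$.*

*Proof.* Call the points $\mu_0,\dots,\mu_p$, and write
$$h(\mu)=h(\mu_0)+\sum_{j=1}^d(\mu-\mu_0)_j\,h_j(\mu),\qquad h_j(\mu)=\int_0^1\partial_jh(\mu_0+t(\mu-\mu_0))\,dt.$$
Expand each $h_j$ in the same way at $\mu_1$, and continue. After $p+1$ steps, every remainder term contains a factor $(\mu-\mu_0)_{j_0}\cdots(\mu-\mu_p)_{j_p}$, which vanishes at all the points. So $h$ agrees at these points with a polynomial of degree at most $p$. Its coefficients are bounded by $C\|h\|_{\mathcal C^p}$ and are continuous in $(\mu_0,\dots,\mu_p)$. This proves the inequality.

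Along a subsequence on which the points and the moments converge, the measures converge to a distribution with finite support in $\Theta$. Such a distribution has the stated form. $\square$

In particular, $\Delta$ is a continuous distance on the compact set $\mathcal G$, so it induces the same topology as $W_1$.

*Proof of Proposition 2.1(i).* Let $(E_j)_{j\ge1}$ be a countable algebra generating the Borel sets of the sample space. Put $\Psi(x)=(2^{-j}\mathbf 1_{E_j}(x))_j\in\ell^2$ and $\Psi_G=\int\Psi f_G$. We claim that $\Delta(G-G')\le C\|\Psi_G-\Psi_{G'}\|$ on $\mathcal G$.

If not, Lemma A.1, applied to differences normalized by $\Delta$, yields a non-zero limit $\Lambda$ with $\int_{E_j}\Lambda\phi=0$ for all $j$. Then $\Lambda\phi=0$, which contradicts $(\mathbf H_{\mathcal I})$.

Let $\bar\Psi=\frac1n\sum_i\Psi(X_i)$. Let $\check G_n$ minimize $\|\bar\Psi-\Psi_{G'}\|$ over a finite subset of $\mathcal G$ whose image is a $1/n$-net of $\{\Psi_G:G\in\mathcal G\}$. Then $\|\Psi_{\check G_n}-\Psi_G\|\le2\|\bar\Psi-\Psi_G\|+1/n$, and $\mathbb E_G\|\bar\Psi-\Psi_G\|^2\le1/n$. $\square$

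### A.2. Proof of Proposition 3.1

Since $W_1$ is convex, the vectors that dominate the risk vector of some rule form a convex subset of $\mathbb R^L$. By separation, $\mathcal R_1(\mathcal F)$ is the largest Bayes risk.

On the line, $W_1$ is the $\mathbb L^1$ distance between distribution functions. Hence $\sum_i\beta_iW_1(Q,H_i)\ge\Gamma(\beta)$ for every $Q$. Equality holds for the pointwise weighted median $\min_S\max_{i\in S}F_i$, where $S$ ranges over the sets of indices carrying at least half of $\sum_i\beta_i$. This median is a distribution function, which proves (3.4).

The positive and negative parts of $2^{1-r}\sum_{j=0}^r(-1)^j\binom rj\delta_j$ are distinct elements of one fibre. So $\kappa_r>0$ by (3.4).

Lemma B.1(i) below, used with $p=r$ and after a dilation, gives $W_1(H,H')^r\le C_r|m_r(H)-m_r(H')|$ on every fibre. The rule that selects the nearest $\theta_i$ thus has risk at most $\mathbb E(2C_r|Z|)^{1/r}$. So $\kappa_r<\infty$. $\square$

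### A.3. Proof of Proposition 5.1

Let $\varepsilon=n^{-1/4}$, and let the true measure $G$ be $H_{b,\theta}$ of (3.2), dilated by $\varepsilon$. Put
$$\xi_n(\mu)=n^{-1/2}\sum_i\big(\phi_\mu(X_i)-\mathbb E\phi_\mu(X_i)\big).$$
The derivatives of $\varphi$ are bounded, so Sobolev's inequality gives $\|\xi_n\|_{\mathcal C^3(\Theta)}=O_P(1)$.

For $G'\in\mathcal G$, write $\nu=\sqrt n(G'-G)$ and $v_j=m_j(\nu)$. The contrast at $G'$ minus the contrast at $G$, multiplied by $n$, equals $\|\nu\phi\|_2^2-2\nu(\xi_n)$. The compactness argument of Section A.1, with Fatou's lemma, gives $\Delta(\nu)\le C\|\nu\phi\|_2$. By Lemma A.1, the minimizer therefore has $(v_1,v_2)=O_P(1)$.

For bounded $(v_1,v_2)$, the measure $G'$ is the dilation of $H_{b+\varepsilon v_1,\theta+v_2}$, and the only constraint is $\theta+v_2\ge(b+\varepsilon v_1)^2$. Its atoms are $O(\varepsilon)$. Since $\int\varphi'\varphi''=0$, Taylor's formula shows that the criterion equals
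$$v_1^2\|\varphi'\|_2^2-2v_1\xi_n'(0)+\tfrac14v_2^2\|\varphi''\|_2^2-v_2\xi_n''(0)+o_P(1),$$
uniformly on bounded sets. Hence $\tilde G_n$, dilated by $1/\varepsilon$, converges in law to $H_{b,\max(b^2,\theta+\sigma_0Z)}$, where $\sigma_0^2=4\operatorname{Var}\varphi''(Z)/\|\varphi''\|_2^4$. The stated value follows from
$$\|\varphi''\|_2^2=\frac3{8\sqrt\pi},\qquad\operatorname{Var}\varphi''(Z)=\frac1\pi\Big(\frac1{3\sqrt3}-\frac1{16}\Big).$$
On each fibre, the limit is a rule for the problem of Section 3.2 at noise level $\sigma_0$. We conclude by Fatou's lemma and (3.3). $\square$

## Appendix B. Rigidity of nearly indistinguishable mixtures

For a signed measure on $\Theta$, let $\|\nu\|_W$ be the supremum of $\nu(h)$ over the $1$-Lipschitz functions that vanish at a fixed point of $\Theta$. Thus $W_1(G,G')=\|G-G'\|_W$.

### B.1. A single cluster

Part (i) of the next lemma uses the classical sign-change polynomial, as in [20], and a projection argument from [5]. Part (ii) describes the cases of near equality.

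**Lemma B.1.** *Let $1\le r\le p$. Consider signed measures on $\Theta$ with total mass zero, total variation at most $4$ and at most $r+1$ atoms.*

*(i) They satisfy $\|\nu\|_W^r\le C\Delta(\nu)$.*

*(ii) Let $r\ge2$, $\Delta(\nu_n)=O(\varepsilon^r)$ and $\|\nu_n\|_W\ge c\varepsilon$. Along a subsequence, $\nu_n=\sum_{i=0}^rc_{i,n}\delta_{\mu_{i,n}}$ with*
$$c_{i,n}\to c_i\ne0,\qquad(\mu_{i,n}-\mu_{0,n})/\varepsilon\to y_iu,$$
*where $u$ is a unit vector and the real numbers $y_i$ are distinct. Moreover, $\sum_ic_iy_i^j=0$ for $0\le j<r$.*

*Proof. Dimension one.* Let $D(t)=\nu((-\infty,t])$ and $W=\|\nu\|_W=\int|D|$. Then $|D|\le2$, and $D$ changes sign $q\le r-1$ times. Choose a monic polynomial $P$ of degree $q$, with roots in the convex hull of the support, such that $PD$ has constant sign. Integration by parts gives
$$\int|PD|\le C\Delta(\nu).\tag{B.1}$$
The points within $W/(8r)$ of a root contribute at most $W/2$ to $\int|D|$. So some point $t_*$ of the hull, at distance at least $W/(8r)$ from every root, satisfies $|P(t_*)|\le C\Delta(\nu)/W$. Hence $W^{q+1}\le C\Delta(\nu)$. Since $W$ is bounded, (i) follows.

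Under the assumptions of (ii), we get $|P(t_*)|\le C\varepsilon^{r-1}$, while each factor of $P(t_*)$ has modulus at least $c\varepsilon$. For large $n$, this forces $q=r-1$ and places every root within $C\varepsilon$ of $t_*$. Let $D_n(y)=D(t_*+\varepsilon y)$. From (B.1) and integration by parts,
$$\int(1+|y|)^{r-1}|D_n|\le C,\qquad\int|D_n|\ge c,\qquad\int y^jD_n=O(\varepsilon^{r-1-j})\quad(j\le r-2).$$
Extract a subsequence along which the masses converge and the rescaled atoms converge in $[-\infty,\infty]$. Then $D_n$ converges almost everywhere to a step function $D_\infty$. By the first bound, the convergence also holds in $\mathbb L^1((1+|y|)^{r-2}dy)$.

Thus $D_\infty$ is non-zero, has compact support, and is orthogonal to the polynomials of degree at most $r-2$. It must change sign at least $r-1$ times, so it has at least $r+1$ jumps. Consequently there are exactly $r+1$ atoms, their rescaled limits are finite and distinct, and their limiting masses are non-zero.

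*Any dimension.* For any $r+1$ points, there is a unit vector $v$ with $|v\cdot(\mu-\mu')|\ge c\|\mu-\mu'\|$ for all pairs, where $c$ depends only on $r$ and $d$. Indeed, for small $c$, a uniformly random $v$ works with positive probability. Let $\nu^v$ be the projection of $\nu$ along such a vector. Lifting an optimal coupling of its positive and negative parts gives $\|\nu\|_W\le C\|\nu^v\|_W$. Also $\Delta(\nu^v)\le C\Delta(\nu)$. This proves (i).

In (ii), the one-dimensional case now shows that, along a subsequence, $c_{i,n}\to c_i\neq0$ and the points $(\mu_{i,n}-\mu_{0,n})/\varepsilon$ have distinct limits $Y_i\in\mathbb R^d$. Since $\Delta(\nu_n)=O(\varepsilon^r)$, the measure $\sum_ic_i\delta_{Y_i}$ annihilates all polynomials of degree at most $r-1$.

Suppose that three of the points, say $Y_0,Y_1,Y_2$, are not collinear. Take an affine function vanishing at $Y_1$ and $Y_2$ but not at $Y_0$. For each $i\ge3$, take one vanishing at $Y_i$ but not at $Y_0$. Their product has degree $r-1$, which gives $c_0=0$, a contradiction. So the points are collinear. $\square$

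The next lemma is the source of the curves in (3.1).

**Lemma B.2.** *Let $\nu_n=\sum_{i=0}^rc_{i,n}\delta_{\mu_{i,n}}$ satisfy $\Delta(\nu_n)=O(\varepsilon^r)$ and $c_{i,n}\to c_i\ne0$. Suppose that $\zeta_n\to z$ and $(\mu_{i,n}-\zeta_n)/\varepsilon\to y_iu$, with $\|u\|=1$ and distinct $y_i$. Put $t_{i,n}=u\cdot(\mu_{i,n}-\zeta_n)$.*

*Along a subsequence, there are curves $\gamma_n$ with $\gamma_n(t_{i,n})=\mu_{i,n}$ that converge in $\mathcal C^\infty$, on a neighbourhood of $0$, to a curve $\gamma$ with $\gamma(0)=z$ and $\gamma'(0)=u$. Moreover, $\varepsilon^{-r}\nu_n\to\Lambda_{a,\gamma}$ for a polynomial $a$ with $a(0)=\sum_ic_iy_i^r$.*

*Proof.* We write $t_i$ for $t_{i,n}$, and $F[t_0,\dots,t_j]$ for divided differences. Let $a_n$ and $b_n$ be the polynomials of degree at most $r$, with values in $\mathbb R$ and $\mathbb R^d$, defined by
$$a_n(t_i)=\varepsilon^{-r}c_{i,n}\prod_{j\ne i}(t_i-t_j),\qquad b_n(t_i)=a_n(t_i)\,\mu_{i,n}.$$
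With $Q_j(\mu)=\prod_{i>j}(u\cdot(\mu-\zeta_n)-t_i)$, the Lagrange form of divided differences gives
$$a_n[t_0,\dots,t_j]=\varepsilon^{-r}\int Q_j\,d\nu_n,\qquad b_n[t_0,\dots,t_j]=\varepsilon^{-r}\int\mu\,Q_j(\mu)\,d\nu_n(\mu).$$
These quantities are bounded, by Lemma A.1. By Newton's interpolation formula, $a_n$ and $b_n$ have bounded coefficients. Along a subsequence they converge to polynomials $a$ and $b$, and
$$a(0)=\lim a_n(t_0)=c_0\prod_{j\ne0}(y_0-y_j)\ne0.$$
Hence $\gamma_n=b_n/a_n$ converges smoothly to $\gamma=b/a$ near $0$. It satisfies $\gamma_n(t_i)=\mu_{i,n}$, which gives $\gamma(0)=z$ and $\gamma'(0)=u$. Finally,
$$\varepsilon^{-r}\nu_n(h)=\big(a_n\cdot(h\circ\gamma_n)\big)[t_0,\dots,t_r]\ \longrightarrow\ [t^r]\big(a\cdot(h\circ\gamma)\big).$$
In the same way, $\varepsilon^{-r}\sum_ic_{i,n}t_i^r=(t^ra_n)[t_0,\dots,t_r]\to a(0)$. $\square$

### B.2. Splitting into clusters

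Let $G_n,G_n'\to G_0\in\mathcal G$. Put $r=r(G_0)$ and $\nu_n=G_n'-G_n$. List the atoms of both measures, always including $0$ in the contamination model. Extract a subsequence along which all of them converge, and group them by their limit $z$. This gives $\nu_n=\sum_z\nu_{n,z}$. Lemma A.1, applied to monomials multiplied by a smooth cut-off function, yields
$$\Delta(\nu_{n,z})\le C\Delta(\nu_n).\tag{B.2}$$

Each of $G_n$ and $G_n'$ has at least one free atom tending to each free atom of $G_0$. Counting the remaining atoms shows that every group has at most $r+1$ points. If the group at $z$ has exactly $r+1$ points, then:

* $z$ is a critical atom;
* each of the two measures contributes $\ell=\lfloor r/2\rfloor+1$ points to the group, the point $0$ being counted for both when $r$ is even;
* outside the group, each measure has exactly one free atom near each other free atom of $G_0$, and no further free atom.

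Let $\nu_{n,z}^\circ$ be obtained from $\nu_{n,z}$ by subtracting its total mass at one of its atoms. This mass is $O(\Delta(\nu_n))$. Hence $\nu^\circ_{n,z}$ also satisfies (B.2), Lemma B.1 applies to it, and
$$W_1(G_n,G_n')\le\sum_z\|\nu_{n,z}^\circ\|_W+C\Delta(\nu_n).\tag{B.3}$$

*Proof of Proposition 2.1(ii).* If the claim fails, there are $G_n\to G_0$ and $G_n'$ with $W_1(G_n,G_n')^r/\Delta(\nu_n)\to\infty$. Then $\Delta(\nu_n)\to0$, so $G_n'\to G_0$. Inequality (B.3) and Lemma B.1(i) give a contradiction. $\square$

### B.3. Proof of Proposition 6.1

*Step 1: the pair $(G_n,G_n')$.* Recall that $\varepsilon^r=n^{-1/2}$ and $r\geq2$. By (B.3), along a subsequence, some group satisfies $\|\nu_{n,z}^\circ\|_W\ge c\varepsilon$. By Lemma B.1(ii), it has $r+1$ points, so the three properties above hold.

Let $\zeta_n$ be one of the points that $G_n$ contributes to this group, with $\zeta_n=0$ when $r$ is even. After the change of variable $\mu\mapsto(\mu-\zeta_n)/\varepsilon$, the points of the group converge to distinct points of a line $\mathbb Ru$. Identify this line with $\mathbb R$. Along a subsequence, the normalized restrictions of $G_n$ and $G_n'$ to the group converge to measures $H,H'\in\mathcal H_r$. They lie in the same fibre, by the last assertion of Lemma B.1(ii). Lemma B.2 provides curves $\gamma_n\to\gamma$ and the limit
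$$\varepsilon^{-r}\nu_{n,z}\to\Lambda_{a,\gamma},\qquad a(0)=w\big(m_r(H')-m_r(H)\big).$$

Every other group consists of one atom of each measure, with weights that have a positive limit. By (B.2), the two weights differ by $O(\varepsilon^r)$, and so do the two locations. Along a subsequence, the contribution of these groups to $\varepsilon^{-r}\nu_n$ therefore converges to an element of $\mathcal N$.

*Step 2: the nuisance directions form a linear space.* Let $\Lambda_\star=\Lambda_{1,\gamma}$. Let $V$ be the sum of $\mathcal N$ and of the linear space of functionals
$$h\mapsto[t^r]\Big(e(t)\,h(\gamma(t))+t^\ell g(t)\cdot\nabla h(\gamma(t))\Big),$$
where $e$ and $g$ are smooth and $e(0)=0$.

Consider a curve $\tilde\gamma=\gamma+t^\ell g$ and a smooth function $\tilde a$. Since $2\ell>r$, the terms that are quadratic in $g$ do not affect the coefficient of $t^r$. Thus
$$\Lambda_{\tilde a,\tilde\gamma}h=[t^r]\Big(\tilde a\,(h\circ\gamma)+t^\ell\,\tilde a\,g\cdot(\nabla h\circ\gamma)\Big),\qquad\text{so that}\qquad\Lambda_{\tilde a,\tilde\gamma}\in\tilde a(0)\Lambda_\star+V.\tag{B.4}$$
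Conversely, take $\tilde a=1+e$ and replace $g$ by $g/\tilde a$. Then (B.4) shows that every element of $\Lambda_\star+V$ is, modulo $\mathcal N$, of the form $\Lambda_{\tilde a,\tilde\gamma}$ with $\tilde a(0)=1$. As $\ell\ge2$, we have $\tilde\gamma(0)=z$ and $\tilde\gamma'(0)=u$. Hence $\Lambda_\star+V\subset\mathcal L(G_0,z)$. By Step 1 and (B.4), property (6.2) holds for $G_n'$ and $H'$.

*Step 3: an arbitrary sequence $G_n''\in\mathcal B_n$.* By the triangle inequality, along a subsequence, $W_1(G_n'',\bar G_n)\ge c\varepsilon/2$, where $\bar G_n$ is always $G_n$ or always $G_n'$. Let $\bar H$ be $H$ or $H'$ accordingly. Apply Step 1 to the pair $(\bar G_n,G_n'')$.

The group of $r+1$ points is again located at $z$, because $\bar G_n$ has only one atom near any other critical atom. This group contains the $\ell\ge2$ points of $\bar G_n$, whose rescaled limits are distinct points of $\mathbb Ru$. So we may keep the same $\zeta_n$ and $u$. We obtain a measure $H''$ in the fibre of $H$ and curves $\gamma_n''\to\gamma''$.

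The curves $\gamma_n''$ and $\gamma_n$ pass through the $\ell$ points of $\bar G_n$ at the same $\ell$ distinct times, and these times tend to $0$. By Rolle's theorem, applied to each coordinate, $\gamma''-\gamma=O(t^\ell)$. By (B.4), $\varepsilon^{-r}(G_n''-\bar G_n)$ converges to an element of $w(m_r(H'')-m_r(\bar H))\Lambda_\star+V$. If $\bar G_n=G'_n$, we add the limit obtained for $G_n'-G_n$. In both cases (6.2) follows.

Let $\chi$ be a fixed smooth function equal to $1$ near $z$ and to $0$ near the other atoms of $G_0$. Then
$$w\big(m_r(H'')-m_r(H)\big)=\lim\ \varepsilon^{-r}\int\chi(\mu)\,\big(u\cdot(\mu-\zeta_n)\big)^r\,d(G_n''-G_n)(\mu).$$
By Lemma A.1, this is bounded by a constant that does not depend on the sequence $G_n''$.

Finally, let $w_n\to w$ be the mass that $G_n$ gives to the group at $z$. Define $\iota_n(Q)$ by replacing this part of $G_n$ with $w_n$ times the image of $Q$ under $y\mapsto\zeta_n+\varepsilon yu$. This map is $w_n\varepsilon$-Lipschitz. The group masses of $G_n''$ and $G_n$ differ by $O(\varepsilon^r)$, as do their atoms outside the group at $z$. The normalized and rescaled restriction of $G_n''$ to that group converges to $H''$, with bounded support. This proves (6.1). $\square$

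## Appendix C. Proof of the lower bound

Fix a critical atom $z$ of weight $w$. Let $z_j$ and $w_j$ denote the other atoms of $G_0$ and their weights. Fix $\Lambda\in\mathcal L(G_0,z)$, written as
$$\Lambda h=\Lambda_{a,\gamma}h+\sum_j\big(e_jh(z_j)+g_j\cdot\nabla h(z_j)\big),$$
with $g_j=0$ if $z_j$ is not free. Put $J=\int(\Lambda\phi)^2/f_{G_0}$. Replacing $\Lambda$ by $\Lambda-(\Lambda1)G_0$ keeps it in $\mathcal L(G_0,z)$ and decreases $J$ by $(\Lambda1)^2$. We may thus assume that $\Lambda1=0$.

Fix also a finite subset $\mathcal F=\{H_1,\dots,H_L\}$ of a fibre of $\mathcal H_r$, with the notation of Proposition 3.1. In this appendix, $\varepsilon=(nw^2J)^{-1/(2r)}$.

### C.1. The least favourable family

Define measures $\tilde G_i$ by
$$\tilde G_i(h)=w\int a(\varepsilon y)\,h(\gamma(\varepsilon y))\,dH_i(y)+\sum_j\big(w_j+\varepsilon^rw\theta_ie_j\big)\,h\Big(z_j+\frac{\varepsilon^rw\theta_i}{w_j}\,g_j\Big).$$
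For large $n$, the normalized measures $G_i=\tilde G_i/\tilde G_i(1)$ belong to $\mathcal U_\rho(G_0)$. The $H_i$ share their moments of order less than $r$, so Taylor's formula gives $\varepsilon^{-r}(\tilde G_i-\tilde G_1)\to w(\theta_i-\theta_1)\Lambda$. Since $\Lambda1=0$, the total masses differ by $o(\varepsilon^r)$, and they tend to $1$. Therefore
$$\sqrt n\,(G_i-G_1)(h)\to(\theta_i-\theta_1)J^{-1/2}\Lambda h.\tag{C.1}$$
For any fixed neighbourhood of the support of $G_0$ and for large $n$, the left-hand side is bounded by $C$ times the $\mathcal C^r$ norm of $h$ on that neighbourhood.

Let $U_i=\sqrt n(f_{G_i}/f_{G_1}-1)$. For every atom of $G_0$ and every neighbourhood $N$ of it, $f_{G_1}\ge c\inf_N\phi_\mu$ for large $n$. By (C.1) and $(\mathbf H_{\mathcal S})$,
$$U_i\sqrt{f_{G_1}}\ \longrightarrow\ (\theta_i-\theta_1)J^{-1/2}\,\Lambda\phi/\sqrt{f_{G_0}}$$
pointwise, with a square integrable envelope. Under $G_1$, the $U_i$ are thus centred, their covariances tend to $(\theta_i-\theta_1)(\theta_{i'}-\theta_1)$, and Lindeberg's condition holds. A second-order expansion of the logarithm shows that the likelihood ratios $L_{i,n}=\prod_{m=1}^n(1+U_i(X_m)/\sqrt n)$ satisfy, jointly under $G_1$,
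$$L_{i,n}\ \Longrightarrow\ \exp\big((\theta_i-\theta_1)Z-(\theta_i-\theta_1)^2/2\big).\tag{C.2}$$

### C.2. Proof of Theorem 4.1

Let $u=\gamma'(0)$, and let $F_{i,n}$ be the distribution function of $u\cdot(\mu-z)/\varepsilon$ when $\mu$ has law $G_i$. Then $F_{i,n}-F_{1,n}\to w(F_i-F_1)$ almost everywhere. Projection on a line does not increase $W_1$. Hence, for every $Q\in\mathcal P(\mathbb R^d)$ and $\beta\in\mathbb R_+^L$,
$$\varepsilon^{-1}\sum_i\beta_iW_1(Q,G_i)\ \ge\ \int\min_{c\in\mathbb R}\sum_i\beta_i\big|c-(F_{i,n}-F_{1,n})(t)\big|\,dt\ \ge\ w\Gamma(\beta)-o(1)\sum_i\beta_i.$$
The last step uses bounded convergence on a compact interval that carries all the $H_i$. The term $o(1)$ depends on neither $Q$ nor $\beta$.

Take $Q=\hat G$, an arbitrary estimator, and $\beta_i=\pi_iL_{i,n}$, where $\pi$ attains the maximum in (3.4). Taking expectations under $G_1$ gives
$$\varepsilon^{-1}R_n(\mathcal U_\rho(G_0))\ge w\,\mathbb E_{G_1}\Gamma\big((\pi_iL_{i,n})_i\big)-o(1).$$
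The function $\Gamma$ is continuous, non-negative and homogeneous of degree one. By (C.2), Fatou's lemma and (3.4), the lower limit of the right-hand side is at least $w\mathcal R_1(\mathcal F)$. Thus
$$\liminf_{n\to\infty}\ n^{1/(2r)}R_n(\mathcal U_\rho(G_0))\ge w^{1-1/r}J^{-1/(2r)}\,\mathcal R_1(\mathcal F).$$
The supremum of the right-hand side over $\mathcal F$, $\Lambda$ and $z$ is $K(G_0)$. $\square$

## References

[1] A. Bhattacharyya, On some analogues of the amount of information and their use in statistical estimation, *Sankhyā* 8 (1946).

[2] J. Chen, Optimal rate of convergence for finite mixture models, *Ann. Statist.* 23 (1995).

[3] D. Do, H. Nguyen, K. Nguyen and N. Ho, Minimax optimal rate for parameter estimation in multivariate deviated models, *Advances in Neural Information Processing Systems* 36 (2023).

[4] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, III, *Ann. Statist.* 19 (1991).

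[5] N. Doss, Y. Wu, P. Yang and H. H. Zhou, Optimal estimation of high-dimensional Gaussian location mixtures, *Ann. Statist.* 51 (2023).

[6] S. Gadat, J. Kahn, C. Marteau and C. Maugis-Rabusseau, Parameter recovery in two-component contamination mixtures: the $L^2$ strategy, arXiv:1604.00306.

[7] J. Hájek, Local asymptotic minimax and admissibility in estimation, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 1 (1972).

[8] P. Heinrich and J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, *Ann. Statist.* 46 (2018).

[9] N. Ho and X. Nguyen, On strong identifiability and convergence rates of parameter estimation in finite mixtures, *Electron. J. Stat.* 10 (2016).

[10] S. Hundrieser, T. Manole, D. Litskevich and A. Munk, Local Poisson deconvolution for discrete signals, arXiv:2508.00824.

[11] P. Kergin, A natural interpolation of $C^K$ functions, *J. Approx. Theory* 29 (1980).

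[12] D. Le, T. Pham, A. Rinaldo and N. Ho, Weak limits of parameter estimation in strongly identifiable mixture models, arXiv:2610.25857.

[13] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer, 2000.

[14] H. Nguyen, D. Le, A. Rinaldo and N. Ho, On the geometry of separation in finite Gaussian mixtures, arXiv:2606.16179.

[15] H. Nguyen, D. Le, A. Rinaldo and N. Ho, Separation-dependent minimax rates for finite location-scale Gaussian mixtures, arXiv:2612.46005.

[16] X. Nguyen, Convergence of latent mixing measures in finite and infinite mixture models, *Ann. Statist.* 41 (2013).

[17] A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins, Likelihood-based inference with singular information matrix, *Bernoulli* 6 (2000).

[18] C. Stein, Efficient nonparametric testing and estimation, *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1 (1956).

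[19] Y. Wei, S. Mukherjee and X. Nguyen, Minimum $\Phi$-distance estimators for finite mixing measures, arXiv:2304.10052.

[20] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* 48 (2020).
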